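# CENTROIDS OF BOUNDED RANDOM CURVES IN THE WHOLE FRÉCHET SPACE AND RATES FOR THEIR ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biscay and Mora (2001) proved that centroids of a random curve can be consistently estimated when they are sought in a compact set of curves fixed beforehand. Here the mean distance is minimized over all continuous curves, and the error of an estimator is the amount by which it misses the infimum. We construct estimators with finite sample error bounds for random curves in the unit ball of $\mathbb R^p$, with any number of landmarks and modulo any closed group of isometries. For $n$ observations of length at most $L$, $2\le L\le n$, the expected error is at most of order $(L/n)^{1/2}$ if $p=1$. It is at most of order $(\log L/\log n)^{2/(p+1)}$ if $p\ge2$ and $L\ge\log^2n$. For curves with two landmarks and no group, both orders are shown to be minimax. Hence a sample size polynomial in $L$ suffices for any fixed accuracy. In contrast, for $p\ge 2$ the usual sample centroids, with or without a bound on their length, can keep a constant error with samples of size exponential in $L$.

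**Introduction.** A centroid of a random element $X$ of a metric space is a minimizer of $z\mapsto Ed(X,z)$ (Fréchet, 1948). For random geometric curves, the basic estimation result is Theorem 6.1.1 of Biscay and Mora (2001), which extends Sverdrup-Thygeson (1981). It requires that $z$ range over a compact set $\mathcal Z$, for instance the curves of bounded length in a compact region. It asserts that the sample minimum converges to the population minimum over $\mathcal Z$, and that cluster points of sample centroids are centroids within $\mathcal Z$. It gives no rate and no comparison with the curves outside $\mathcal Z$.

The other available approaches can be grouped as follows.

1) Strong laws are known in separable spaces as regards cluster points (Ziezold, 1977; Evans and Jaffe, 2024). Stronger forms hold in spaces with compact balls (Schötz, 2022) or with a suitable weak convergence (Jaffe, 2024). These results are qualitative. Moreover, the last two settings force the sets of centroids to be compact, which is false for curves. Indeed, for the two segments that go from opposite unit vectors to the origin, every curve in the unit ball that starts at the origin is a centroid.

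2) Rates are known under growth, curvature or entropy conditions (Schötz, 2019; Ahidar-Coutrix *et al.*, 2020). But balls of the Fréchet space have infinite entropy, and its midpoints are far from unique, as the same example shows.

3) In computational geometry the number of vertices of the centroid is usually bounded in advance, in part to avoid overfitting (Driemel *et al.*, 2016; Buchin *et al.*, 2019). This is again a compactness constraint.

4) The uniform law of Ranga Rao (1962) applies to all the distance functions from a bounded set of curves, and so it gives convergence of the unconstrained minimum. It can be quantified through the Wasserstein distance (see, e.g., Boissard and Le Gouic, 2014). For data of length at most $L$ in the unit ball, the resulting bound has order $L/\log n$. This is the best previous guarantee that we know for the unconstrained problem. It is void unless $n$ is exponential in $L$.

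In this paper we improve the last bound to $(L/n)^{1/2}$ on the line. In higher dimensions we replace it by $(\log L/\log n)^{2/(p+1)}$ for $\log^2n\le L\le n$. For the ordinary Fréchet distance we prove that no estimator does better.

The main tool is a family of compact sets of small entropy with the following property. Any curve can be replaced by a member of the set without appreciably increasing its distance to any curve of length at most $L$ in the unit ball. These sets are not obtained by smoothing. Their members are produced by *adding* oscillations to a curve until its details cease to matter. We also show that, for $p\ge2$, constraining or penalizing the length does not achieve the same effect.

Our results concern the value of the criterion. We do not assert that its infimum over the whole space is attained, nor that the estimated curves converge.

Section 2 fixes notations, and Section 3 presents the compact sets just mentioned. Section 4 contains the upper bounds, the lower bounds and the comparison with centroids of bounded length. The proofs are collected in Section 5.

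**2. Preliminary notations.** $B(a,r)$ is the closed Euclidean ball in $\mathbb R^p$, and $\kappa=(p+1)/2$. A path is a continuous function from a compact interval into $\mathbb R^p$. The Fréchet distance between paths is denoted by $d_2$. In bounding it from above, one may let either path stand still while the other moves.

$(\mathcal X,\rho)$ is any of the Polish spaces $\mathcal C_m(\mathbb R^p)/\Lambda_S$ of Biscay and Mora (2001). For $m\ge2$, a curve with $m$ landmarks consists of $m-1$ consecutive Fréchet curves, and the distance is the largest $d_2$-distance between corresponding pieces. For $m=0$, curves are closed and the distance is also minimized over starting points. Finally, the distance is minimized over a closed group $\Lambda_S$ of isometries of $\mathbb R^p$, possibly trivial. In all cases, if a representation of one curve is fixed, $\rho$ is the infimum of its supremum distances to the representations of the other.

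Let $\mathbf 0$ be the class of the constant path at the origin. Put
$$\mathcal U=\{x:\rho(x,\mathbf 0)\le1\},\qquad \mathcal K_L=\{x:\operatorname{length}(x)\le L\},\qquad \Delta_L(x)=\rho(x,\mathcal K_L).$$
Since polygons are dense, $\Delta_L(x)\downarrow0$ as $L\to\infty$ for every $x$.

$H(A,u)$ is the logarithm of the least number of sets of diameter at most $u$ that cover $A$.

An exponent $q\ge1$ is fixed; $q=1$ corresponds to Fréchet's centroid. For a law $P$ on $\mathcal U$ and $z\in\mathcal X$, write
$$V_P(z)=\int\rho^q(x,z)\,P(dx),\qquad V_P^*=\inf_{z\in\mathcal X}V_P(z),\qquad \mathcal E_P(z)=V_P(z)-V_P^*.$$
$P_n$ is the empirical measure of $n$ i.i.d. observations with law $P$. A sample centroid w.r.t. $\mathcal Z\subset\mathcal X$ is a minimizer of $V_{P_n}$ over $\mathcal Z$.

The letters $c,C,n_0$ denote positive constants that depend only on $p,q,m$ and may change from line to line.

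**3. Dominating sets of curves.**

DEFINITION 3.1. A compact set $\mathcal Z\subset\{z\in\mathcal X:\rho(z,\mathbf 0)\le2\}$ is *$(L,\varepsilon)$-dominating* if for each $z\in\mathcal X$ there is $z'\in\mathcal Z$ such that
$$\rho(x,z')\le\rho(x,z)+4\varepsilon+2\Delta_L(x)\qquad\text{for all }x\in\mathcal U.$$

THEOREM 3.1. *For $L\ge2$ and $0<\varepsilon\le1$ there is an $(L,\varepsilon)$-dominating set $\mathcal Z$ such that $H(\mathcal Z,u)\le D/u$ for $0<u\le4$, where*

*a) $D=CL$ if $p=1$;*

*b) $D=(L/\varepsilon)^{C\varepsilon^{-\kappa}}$ if $p\ge2$.*

REMARK 3.1. The inequality in Definition 3.1 is one-sided: $z'$ may be much closer than $z$ to many curves. Notice also that in (a) the entropy bound does not depend on $\varepsilon$.

REMARK 3.2. Part (a) uses a window dragged by the curve. This is a version of the play operator (Krasnosel'skii and Pokrovskii, 1989), and is related to the signatures of Driemel *et al.* (2016). Part (b) transfers to curves two ideas from the theory of words. One is the arch factorization of Hébrard (1991). The other is the principle that any word over the same letters can be inserted in the middle of a long repetition (Pin and Weil, 1997). Convex hulls take the place of alphabets, and they are compared through parallel bodies, in the spirit of Dudley (1974).

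**4. Estimation of centroids in the whole space.**

4.1. *Upper bounds.* For $n\ge3$ and $L\ge2$, let
$$\psi(n,L)=\Big(\frac Ln\Big)^{1/2}\ \text{ if }p=1,\qquad \psi(n,L)=\Big(\frac{\log(L\log n)}{\log n}\Big)^{2/(p+1)}\ \text{ if }p\ge2.$$

THEOREM 4.1.1. *For $n\ge3$ and $L\ge2$ there is a compact set $\mathcal Z_{n,L}\subset\mathcal X$ with the following property. For every law $P$ on $\mathcal U$ and every measurable choice $z_n$ of a sample centroid w.r.t. $\mathcal Z_{n,L}$, each of the quantities*
$$\mathcal E_P(z_n),\qquad |V_{P_n}(z_n)-V_P^*|,\qquad |V_{P_n}^*-V_P^*| \tag{4.1}$$
*has expectation at most*
$$C\Big(\psi(n,L)+\int\Delta_L\,dP\Big).$$

Measurable choices exist by Lemma 7.6 of Biscay and Mora (2001). The integral vanishes if the data have length at most $L$, but rectifiability is not assumed.

COROLLARY 4.1.1. *Take $L=L_n\to\infty$ with $\psi(n,L_n)\to0$. Then, for every law $P$ on $\mathcal U$, almost surely the quantities (4.1) tend to $0$ and every cluster point of $(z_n)$ minimizes $V_P$ over the whole of $\mathcal X$.*

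REMARK 4.1.1. The members of $\mathcal Z_{n,L}$ are polygons with very many vertices, described by comparatively few parameters. We make no claim about computational efficiency.

4.2. *Optimality.*

DEFINITION 4.2.1. The *minimax risk* is
$$R(n,L)=\inf_{\hat z}\ \sup_P\ E\,\mathcal E_P(\hat z),$$
where $P$ ranges over the laws on $\mathcal U\cap\mathcal K_L$ and $\hat z$ over the measurable $\mathcal X$-valued functions of the sample.

THEOREM 4.2.1. *Let $\mathcal X=\mathcal C_2(\mathbb R^p)$ and $n\ge n_0$.*

*a) If $p=1$, $q=1$ and $2\le L\le n$, then*
$$c\,(L/n)^{1/2}\le R(n,L)\le C\,(L/n)^{1/2}.$$

*b) If $p\ge2$, $q\ge1$ and $\log^2n\le L\le n$, then*
$$c\Big(\frac{\log L}{\log n}\Big)^{2/(p+1)}\le R(n,L)\le C\Big(\frac{\log L}{\log n}\Big)^{2/(p+1)}.$$

*c) If $p\ge2$, $q\ge1$ and $L\ge2$, then*
$$R(n,L)\ge c\min(1,L/\log n)^q\,(\log n)^{-2/(p+1)}.$$

*The lower bounds in (b) and (c) also hold for the minimax mean absolute error in estimating the number $V_P^*$.*

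REMARK 4.2.1. Let $q=1$, fix a small accuracy $\varepsilon$, and let $L$ be large. The necessary and sufficient sample size has order $L/\varepsilon^2$ on the line. For $p\ge2$ it is a power of $L$ whose exponent has order $\varepsilon^{-(p+1)/2}$.

REMARK 4.2.2. For fixed $L$ and $q=1$, the rate is $n^{-1/2}$ on the line but only logarithmic for $p\ge2$. By (c) and the Wasserstein bound recalled in the Introduction, it then lies between $(\log n)^{-(p+3)/(p+1)}$ and $(\log n)^{-1}$. We do not determine the exact order for $p\ge2$ and $L<\log^2n$.

4.3. *Centroids of bounded length.* Example 6.1.2 and Remark 6.1.3 of Biscay and Mora (2001) suggest bounding the length of the centroid or adding a penalty. When $p\ge2$, neither a bound nor a penalty on the length attains the rate of Theorem 4.1.1, however it is tuned.

THEOREM 4.3.1. *Let $\mathcal X=\mathcal C_2(\mathbb R^p)$, $p\ge2$ and $q=1$. For each $n\ge n_0$ there is a law $P$ on $\mathcal U\cap\mathcal K_{C\log n}$ such that, with probability tending to $1$, the inequality $\mathcal E_P(z)\ge1/13$ holds simultaneously for*

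*i) every shortest sample centroid $z$ w.r.t. $\mathcal K_\alpha$, for every $0<\alpha\le\infty$;*

*ii) every minimizer $z$ of $V_{P_n}+\gamma\cdot\operatorname{length}$, for every $\gamma>0$.*

For the same laws, Theorem 4.1.1 gives an expected error that tends to $0$. That learning may be possible where empirical minimization fails was shown, in another setting, by Shalev-Shwartz *et al.* (2010).

**5. Proofs.** Polygons are parametrized by giving equal time to each edge, degenerate edges included. Thus, moving all the vertices by at most $u$ moves the path by at most $u$ in the supremum metric.

Fix $L\ge2$ and $0<\varepsilon\le1$. Call a set $\mathcal S$ of paths $[0,1]\to B(0,2)$ *adequate* if it is compact in the supremum metric and, for every path $z$ in $B(0,2)$, it contains a path $z'$ with the same end points such that
$$d_2(x,z')\le d_2(x,z)+4\varepsilon\quad\text{for every path }x\text{ of length at most }L.$$

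LEMMA 5.1. *If $p=1$, there is an adequate set with $H(\mathcal S,u)\le CL/u$ for $0<u\le4$.*

PROOF. Let $M=\lceil L/\varepsilon\rceil$ and $T=\lfloor(L+9)/\varepsilon\rfloor$. The *zigzag* of a pair $(a,b)$ is the polygon $b,a,b,\dots,a,b$ with $M$ round trips. Consider sequences $(a_j,b_j)$, $0\le j\le T$, in $[-2,2]^2$ whose coordinates change by at most $\varepsilon$ at each step. Such a sequence defines a polygon by joining its zigzags with segments. Let $\mathcal S$ consist of the polygons formed by joining one polygon of this kind to the reversal of another.

$\mathcal S$ is compact. Each of its members is determined by the values at the points $j/T$ of four functions $[0,1]\to[-2,2]$ with Lipschitz constant $L+9$. The class of such functions has entropy at most $CL/u$ in the supremum metric (van der Vaart and Wellner, 1996, Theorem 2.7.1). This gives the entropy bound. Adequacy is proved in three steps.

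i) *Construction of $z'$.* Put
$$r_0=\varepsilon+\inf\{d_2(x,z):\operatorname{length}(x)\le L\},$$
and let $t^*$ be a point where $z$ attains its maximum. We define windows $[a_j,b_j]$ on $[0,t^*]$. Start with $t_0=0$ and $a_0=b_0=z(0)$. Let $t_{j+1}$ be the first time in $(t_j,t^*]$ at which $z$ equals $b_j+\varepsilon$ (an up step) or $a_j-\varepsilon$ (a down step). In these two cases set, respectively,
$$b_{j+1}=b_j+\varepsilon,\qquad a_{j+1}=\max(a_j,\,b_{j+1}-2r_0),$$
$$a_{j+1}=a_j-\varepsilon,\qquad b_{j+1}=\min(b_j,\,a_{j+1}+2r_0).$$
By uniform continuity the procedure stops at some index $J$. Put $t_{J+1}=t^*$. The windows lie in the range of $z$, their ends move by at most $\varepsilon$ at each step, and $b_j-a_j=\min(j\varepsilon,2r_0)$. Also, $z$ stays in $[a_j-\varepsilon,b_j+\varepsilon]$ during $[t_j,t_{j+1}]$.

At most $4/\varepsilon+1$ steps start from a window of width less than $2r_0$. The remaining steps are translations; group them into maximal runs of equal direction. The first run has at most $4/\varepsilon$ steps. For a later run of $\ell$ steps starting at index $j$,
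$$|z(t_{j+\ell})-z(t_j)|=2r_0+\ell\varepsilon.$$
Some path of length at most $L$ is within $r_0$ of $z$ in the supremum metric, and it moves by at least $\ell\varepsilon$ during this run. Hence the later runs have at most $L/\varepsilon$ steps in all, and $J\le T$.

Apply the same procedure to the reversal of $z|_{[t^*,1]}$. Pad both sequences to $T+1$ terms by repeating their initial, degenerate, windows. This defines $z'\in\mathcal S$ with the same end points as $z$.

ii) *Division of $x$.* Let $x$ have length at most $L$. Put $r=d_2(x,z)+\varepsilon\ge r_0$, and parametrize $x$ so that $|x-z|\le r$. The interval $N_j=[b_j-r,a_j+r]$ is nonempty. We construct times $0=\sigma_0\le\dots\le\sigma_J$ with
$$\sigma_j\le t_j,\qquad x(\sigma_j)\in N_j,\qquad x([\sigma_j,t_j])\subset[a_j-r,b_j+r]. \tag{5.1}$$
This holds for $j=0$. If it holds for $j$, then, with $r'=r+\varepsilon$,
$$x([\sigma_j,t_{j+1}])\subset[a_j-r',b_j+r']. \tag{5.2}$$

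Suppose that the next step is up; the other case is symmetric. We have $x(\sigma_j)\le a_{j+1}+r$ and $x(t_{j+1})\ge b_{j+1}-r$. So $x$ visits $N_{j+1}$ during $[\sigma_j,t_{j+1}]$. Let $\sigma_{j+1}$ be the last such visit. On $[\sigma_{j+1},t_{j+1}]$ we have $x\ge b_{j+1}-r$, for otherwise there would be a later visit. There we also have $x\le b_j+r'=b_{j+1}+r$, by (5.2). Thus (5.1) holds for $j+1$.

Put $\sigma_{J+1}=t^*$. Then
$$x(\sigma_{j+1})\ge b_j-r',\qquad 0\le j\le J. \tag{5.3}$$
For $j<J$ this follows from $x(\sigma_{j+1})\in N_{j+1}$, and for $j=J$ from $z(t^*)\ge b_J$.

iii) *Matching.* We match $x|_{[\sigma_j,\sigma_{j+1}]}$ with the $j$-th zigzag. The zigzag waits at $b_j$ until $x$ reaches $b_j-r'$, and then goes to $a_j$ while $x$ stands still. It waits there until $x$ reaches $a_j+r'$ or the time $\sigma_{j+1}$, and then returns to $b_j$ while $x$ stands still. This is repeated up to the time $\sigma_{j+1}$. By (5.2) and (5.3), the distance never exceeds $r'$.

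Each round trip except the last consumes a length at least $2r'-(b_j-a_j)\ge2\varepsilon$ of $x$. So at most $L/(2\varepsilon)+1\le M$ round trips are needed. The unused ones are made at the outset, while $x$ stands at $x(\sigma_j)\in N_j$.

The part after $t^*$ is treated in the same way. Each segment that joins two zigzags is matched with the corresponding division point of $x$, which is within $r'$ of both of its ends. Therefore $d_2(x,z')\le r'=d_2(x,z)+2\varepsilon$. □

LEMMA 5.2. *If $p\ge2$, there is an adequate set with $H(\mathcal S,u)\le(L/\varepsilon)^{C\varepsilon^{-\kappa}}/u$ for $0<u\le 4$.*

PROOF. Let $k=\lceil L/\varepsilon\rceil$ and $M=\lfloor(1+4/\varepsilon)^p\rfloor$. Every nonempty compact subset of $B(0,2)$ contains an $\varepsilon$-net $s_1,\dots,s_M$, repetitions being allowed. Fix a word $\omega$ over $\{1,\dots,M\}$ obtained by concatenating all the words of length $k$.

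The *block* of $(s_1,\dots,s_M)\in B(0,2)^M$ is the polygon with vertices $s_{\omega_1},s_{\omega_2},\dots$. In particular, a single point is a block. A *chain* is a polygon obtained by joining blocks with segments.

i) *Division into arches.* For a path $z$ in $B(0,2)$, let $K(z)$ be the convex hull of its range. Call $z$ *small* if $\operatorname{diam}K(z)\le2\varepsilon$. If $z$ is not small, every single point is at Hausdorff distance greater than $\varepsilon$ from $K=K(z)$.

In that case, cut off the shortest initial subpath whose convex hull is at Hausdorff distance $\varepsilon$ from $K$. Call it an *arch*. Repeat on what is left, with the same $K$, as long as possible. Each arch has diameter at least $\operatorname{diam}K-2\varepsilon>0$, so there are finitely many. They are followed by a remainder, possibly a single point, whose hull is at distance greater than $\varepsilon$ from $K$. The arches and the remainder are the *children* of $z$.

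Let $K'$ be the hull of a child. There are $a\in K$ and a unit vector $\theta$ with
$$\langle a,\theta\rangle\ge\max_{y\in K'}\langle y,\theta\rangle+\varepsilon.$$
The cap $\{y\in B(a,1):\langle y-a,\theta\rangle>1-\varepsilon\}$ lies in $K+B(0,1)$ and misses $K'+B(0,1)$. It has height $\varepsilon$ and base radius at least $\sqrt\varepsilon$, so its volume is at least $c\varepsilon^\kappa$. Thus the volume of the parallel body decreases by at least $c\varepsilon^\kappa$ from a path to each of its children. All these bodies lie in $B(0,3)$. Hence repeated division ends in small paths after at most $h=\lceil C\varepsilon^{-\kappa}\rceil$ generations.

ii) *Construction of $z'$.* We define a chain $z'$ recursively.

- If $z$ is small, $z'$ is the segment between its end points.
- If $z$ is not small and has at most $2k$ arches, $z'$ is the concatenation of the chains of its children.
- Otherwise, keep the chains of the first $k$ arches, of the last $k$ arches and of the remainder. Replace all the other arches by one block $W$, that of an $\varepsilon$-net of $K(z)$.

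By induction, $z'$ lies in $K(z)$, has the same end points as $z$, and has at most $T=2(2k+2)^h$ blocks. By repeating its last point we may assume that it has exactly $T$.

Let $\mathcal S$ be the set of all chains of $T$ blocks. It is the image of $B(0,2)^{MT}$, with the maximum metric, under a $1$-Lipschitz map. So it is compact, and
$$H(\mathcal S,u)\le pMT\log(1+8/u)\le8pMT/u.$$
Since $L/\varepsilon\ge2$, this is a bound of the stated form.

iii) *Comparison of $z$ and $z'$.* Say that a list of points $\xi=(\xi_1,\dots,\xi_l)$ *$r$-covers* a path $z$ if its domain has a partition $\tau_0\le\dots\le\tau_l$ with $z([\tau_{i-1},\tau_i])\subset B(\xi_i,r)$ for all $i$. A list $r$-covers a concatenation of paths if and only if it can be split into consecutive sublists, each sharing its last term with the next, that $r$-cover the respective paths. We claim that
$$l\le k\ \text{ and }\ \xi\ r\text{-covers }z\quad\Longrightarrow\quad\xi\ (r+2\varepsilon)\text{-covers }z'. \tag{5.4}$$

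We use induction on the number of generations. If $z$ is small, each ball $B(\xi_i,r+2\varepsilon)$ contains $K(z)$, and (5.4) follows. In the second case of (ii), split the list and apply the induction hypothesis to the children.

Consider the third case. The partition has at most $k-1$ interior points. So the domain of one of the first $k$ arches, say $\alpha$, lies in a single interval $[\tau_{a-1},\tau_a]$. Likewise, the domain of one of the last $k$ arches, say $\beta$, lies in some $[\tau_{b-1},\tau_b]$, and $a\le b$. By convexity of balls and the definition of an arch,
$$K(z)\subset B(\xi_a,r+\varepsilon)\cap B(\xi_b,r+\varepsilon). \tag{5.5}$$

By the induction hypothesis, $(\xi_1,\dots,\xi_a)$ $(r+2\varepsilon)$-covers the part of $z'$ that precedes the chain of $\alpha$. In the same way, $(\xi_b,\dots,\xi_l)$ $(r+2\varepsilon)$-covers the part that follows the chain of $\beta$. The part in between lies in $K(z)$ and contains $W$. If $a=b$, (5.5) completes the argument.

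If $a<b$, the block $W$ has consecutive vertices $y_a,\dots,y_{b-1}$ with $|y_i-z(\tau_i)|\le\varepsilon$. Assign to $\xi_a$ the portion up to $y_a$, to $\xi_i$ the edge $[y_{i-1},y_i]$ for $a<i<b$, and to $\xi_b$ the portion from $y_{b-1}$ on. By (5.5) and convexity, this is an $(r+\varepsilon)$-cover of the part in between. This proves (5.4).

Finally, let $x$ have length at most $L$. Divide it into $k$ arcs of length at most $\varepsilon$, and take a point $\xi_i$ on each. If $r>d_2(x,z)$, this list $(r+\varepsilon)$-covers $z$. By (5.4), it $(r+3\varepsilon)$-covers $z'$. Matching each arc of $x$ with the corresponding piece of $z'$ gives $d_2(x,z')\le r+4\varepsilon$. □

PROOF OF THEOREM 3.1. Take $\mathcal S$ from Lemma 5.1 or 5.2. For $m=0$, let $\mathcal Z$ consist of the classes of the closed paths in $\mathcal S$. For $m\ge2$, let it consist of the classes of the $(m-1)$-tuples from $\mathcal S$ whose consecutive end points agree. In both cases $\mathcal Z$ is a $1$-Lipschitz image of a closed subset of a fixed power of $\mathcal S$. This gives compactness and the entropy bound.

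Suppose that $\rho(z,\mathbf 0)<2$. Fix a representation of $z$ in $B(0,2)$, and replace each of its pieces by the path that adequacy provides. Since end points are kept, this defines $z'\in\mathcal Z$. Every piece of every representation of a curve $x\in\mathcal K_L$ has length at most $L$. Taking the infimum over these representations yields $\rho(x,z')\le\rho(x,z)+4\varepsilon$. For arbitrary $x$, the triangle inequality adds the term $2\Delta_L(x)$.

If $\rho(z,\mathbf 0)\ge2$, then $\rho(x,\mathbf 0)\le\rho(x,z)$ for all $x\in\mathcal U$, and we apply the previous case to $\mathbf 0$. □

PROOF OF THEOREM 4.1.1. Let $\mathcal Z$ be as in Theorem 3.1. On $\mathcal U\times\mathcal Z$ we have $\rho\le3$, and $t\mapsto t^q$ is Lipschitz on $[0,3]$. So, for every law $Q$ on $\mathcal U$,
$$0\le\min_{\mathcal Z}V_Q-V_Q^*\le\beta(Q):=C\Big(\varepsilon+\int\Delta_L\,dQ\Big).$$
Let $G_n=\sup_{\mathcal Z}|V_{P_n}-V_P|$. Applying the last display to $P$ and $P_n$ shows that each of the quantities (4.1) is at most
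$$2G_n+\beta(P)+\beta(P_n). \tag{5.6}$$

The functions $\rho^q(\cdot,z)$, $z\in\mathcal Z$, are uniformly bounded on $\mathcal U$ and uniformly Lipschitz in $z$. Symmetrization and Dudley's entropy inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) give
$$EG_n\le\frac C{\sqrt n}\Big(1+\int_0^4\sqrt{H(\mathcal Z,u)}\,du\Big)\le C\sqrt{D/n}.$$
Since $E\beta(P_n)=\beta(P)$, it remains to choose $\varepsilon$. For $p=1$, take $\varepsilon=n^{-1/2}$.

For $p\ge2$, take $\varepsilon=A\psi(n,L)$ with a constant $A\ge2$. If this number exceeds $1$, the theorem holds with $\mathcal Z_{n,L}=\{\mathbf 0\}$, because the quantities (4.1) are then at most $1$. Otherwise, as $1/\varepsilon\le\log n$,
$$\log D\le C\varepsilon^{-\kappa}\log(L\log n)=CA^{-\kappa}\log n.$$
For $A$ large enough this gives $D\le\sqrt n$. Hence $\sqrt{D/n}\le n^{-1/4}\le C\psi(n,L)$. □

PROOF OF COROLLARY 4.1.1. Changing one observation changes $G_n$ by at most $3^q/n$. By the bounded differences inequality, $G_n>EG_n+t$ has probability at most $\exp(-2nt^2/9^q)$. So $G_n\to0$ a.s. By dominated convergence, $\int\Delta_{L_n}dP\to0$. For each fixed $L$, monotonicity and the strong law give $\limsup\int\Delta_{L_n}dP_n\le\int\Delta_L\,dP$ a.s. Thus (5.6) tends to $0$ a.s. The assertion on cluster points follows from continuity of $V_P$. □

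For $h\in(0,\infty)^N$, let $y_h$ denote the real polygon $0,h_1,0,h_2,\dots,h_N,0$.

LEMMA 5.3. *If all the coordinates of $h$ and $h'$ are at least $2a$, then*
$$\min\big(a,\ \max_i|h_i-h_i'|\big)\le d_2(y_h,y_{h'})\le\max_i|h_i-h_i'|.$$

PROOF. The second inequality is clear. Consider a matching with deviation $\delta<a$. It sends the peaks of $y_h$ to values above $a$, and its zeros to values below $a$. So the $N$ peaks go, in order, into the $N$ components of $\{y_{h'}>a\}$. This gives $h_i\le h_i'+\delta$, and by symmetry $|h_i-h_i'|\le\delta$. □

In the next lemma, closeness to $x_i^+$ forces a curve to visit certain places in a given order, and closeness to $x_i^-$ forbids it. Recursive words like the ones used here occur in the study of subsequences (Karandikar *et al.*, 2015). Subsequence problems were also encoded by curves in the hardness proofs of Buchin *et al.* (2019).

LEMMA 5.4. *Let $p\ge2$. There is $c_0=c_0(p)\in(0,1/100]$ with the following property. Let $k\ge1$ and $b\ge2$ be integers, $N=b^k$ and $\eta=c_0k^{-1/\kappa}$. Then there are polygons $x_i^+,x_i^-$, $1\le i\le N$, in $B(0,2)$ and of length at most $8kb$, such that*

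*a) $d_2(x_i^+,x_i^-)\ge2$ for all $i$;*

*b) for each $s\in\{+,-\}^N$ there is a path $z_s$ with $d_2(x_i^{s_i},z_s)\le1-\eta$ for all $i$.*

PROOF. i) *Points.* Fix unit vectors $e,\theta_*$ with $\langle e,\theta_*\rangle=1/2$. The unit vectors $\theta$ with $\langle\theta,e\rangle\ge1/2$ and $|\theta-\theta_*|\ge1$ form a set with nonempty interior in the sphere. This set contains at least $c\eta^{-(p-1)/2}$ directions at mutual distances at least $5\sqrt\eta$.

Combine these directions with the heights $\frac23+2\eta j$, $j=0,1,\dots$, that do not exceed $\frac23+\frac1{20}$. This gives at least $c\eta^{-\kappa}$ pairs, which is at least $k+1$ if $c_0$ is small. Choose distinct pairs $(\theta_j,h_j)$, $0\le j\le k$, with $h_0\le\dots\le h_k$. Put $h_*=2/3$ and $G=-\frac23e$. For each letter $j\in\{0,\dots,k,*\}$ define
$$A_j=(h_j+\eta)\theta_j,\qquad R_j=(h_j+1)\theta_j,\qquad F_j=(h_j-1)\theta_j.$$
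The points $A_j,F_j,G$ lie in $B(0,1-\eta)$, and $|A_j-R_j|=1-\eta$.

We claim that
$$|A_i-F_j|\le1-\eta\quad\text{if }0\le i<j\le k,\text{ or if exactly one of }i,j\text{ is }*. \tag{5.7}$$
Indeed,
$$|A_i-F_j|^2=(1+\eta+h_i-h_j)^2-(h_i+\eta)(1-h_j)\,|\theta_i-\theta_j|^2,$$
and $(h_i+\eta)(1-h_j)>1/6$. If $i<j$ and $h_i<h_j$, the first term is at most $(1-\eta)^2$. If $i<j$ and $h_i=h_j$, the whole expression is at most $(1+\eta)^2-25\eta/6\le(1-\eta)^2$. If exactly one letter is $*$, it is at most $1.06^2-1/6<0.99^2$.

ii) *Words and polygons.* Define words by $Z_0=0$ and $Z_j=(Z_{j-1}\,j)^{b-1}Z_{j-1}$. The letter $0$ occurs $N$ times in $Z_k$. Its $i$-th occurrence is the middle letter of a factorization
$$Z_k=(Z_{k-1}\,k)^{i_k}\cdots(Z_0\,1)^{i_1}\ \ 0\ \ (1\,Z_0)^{b-1-i_1}\cdots(k\,Z_{k-1})^{b-1-i_k}, \tag{5.8}$$
where $0\le i_j\le b-1$. Delete the factors $Z_j$ from the right side, and insert $*$ between any two consecutive remaining letters. This gives a word $u=u(i)$ of length $l=2k(b-1)+1$. Define the polygons
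$$x_i^+:\ 0,R_{u_1},0,R_{u_2},\dots,R_{u_l},0,\qquad\qquad x_i^-:\ G,F_{u_1},G,F_{u_2},\dots,F_{u_l},G.$$
They lie in $B(0,2)$ and have length at most $4l\le8kb$.

Given $s$, insert $*$ between any two consecutive letters of $Z_k$, and then delete the $i$-th zero for each $i$ with $s_i=-$. Call the resulting word $w$, and let $z_s$ be the polygon $0,A_{w_1},0,A_{w_2},\dots,0$.

iii) *Proof of (a).* Let $I_t$ be the closed parameter interval of the $t$-th excursion $G,F_{u_t},G$ of $x_i^-$, and write $j=u_t$. Since $\langle G,\theta_j\rangle\le-1/3\le h_j-1$, every point $y$ of this excursion satisfies $\langle y,\theta_j\rangle\le h_j-1$. Hence $|y-R_j|\ge2$.

In a matching with deviation less than $2$, the vertices $R_{u_t}$ would therefore be matched with parameters $\sigma_1\le\dots\le\sigma_l$ such that $\sigma_t\notin I_t$. By induction on $t$, $\sigma_t$ would lie to the right of $I_t$. This is impossible for $t=l$.

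iv) *Proof of (b).* If $s_i=+$, then $u$ is a subsequence of $w$. Let $x_i^+$ wait at the origin while $z_s$ moves. When $z_s$ reaches the vertex $A_j$ of a letter of this subsequence, it stands still while $x_i^+$ goes to $R_j$ and back. The distance never exceeds $1-\eta$.

If $s_i=-$, use the factorization (5.8) to divide $w$ into $l$ consecutive parts, one for each letter of $u$:

- A factor $Z_{j-1}\,j$ on the left gives the letters $j,*$ of $u$. Assign $Z_{j-1}$, with the stars inside it and adjacent to it, to $F_j$. Assign the letter $j$ to $F_*$.
- The middle zero has been deleted from $w$. Assign the stars that were adjacent to it to $F_0$.
- A factor $j\,Z_{j-1}$ on the right gives the letters $*,j$ of $u$. Assign the letter $j$ to $F_*$. Assign $Z_{j-1}$, with the stars inside it and adjacent to it, to $F_j$.

While $z_s$ runs through a part, $x_i^-$ waits at the assigned vertex. By (5.7) and convexity, the distance is at most $1-\eta$. The polygon $x_i^-$ moves only while $z_s$ stands at the origin, and then the distance is at most $2/3$. □

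PROOF OF THEOREM 4.2.1. The upper bounds follow from Theorem 4.1.1. The lower bounds use averaging over a hypercube of laws, as in Assouad's method (Tsybakov, 2009, ch. 2).

a) Let $N=\lfloor L/2\rfloor$ and $r=1/6$. Let $x_i^\pm$ be the polygon $y_h$ with $h_i=5r\pm r$ and all the other heights equal to $5r$. These curves belong to $\mathcal U\cap\mathcal K_L$. For $s\in\{1,-1\}^N$, let $z_s$ be the polygon with heights $5r+s_ir/2$. By Lemma 5.3,
$$d_2(x_i^+,x_i^-)=2r,\qquad d_2(x_i^\pm,z_s)\le r\mp s_ir/2.$$

Put $\tau=\frac16\sqrt{N/n}$, and let $P_s$ give mass $(1\pm\tau s_i)/(2N)$ to $x_i^\pm$. Then $V_{P_s}^*\le r-\tau r/2$. For any $z$, put $\delta_i(z)=\frac12\big(d_2(x_i^+,z)-d_2(x_i^-,z)\big)$. The triangle inequality gives $|\delta_i|\le r$ and
$$V_{P_s}(z)\ge r+\frac\tau N\sum_is_i\delta_i(z).$$

If $s$ and $s'$ differ in one coordinate, the Kullback–Leibler divergence between $P_s$ and $P_{s'}$ is $\frac\tau N\log\frac{1+\tau}{1-\tau}\le4\tau^2/N$. By Pinsker's inequality, the total variation distance between the laws of the two samples is at most $\sqrt{2n\tau^2/N}<1/4$. So, for uniformly distributed $s$ and any estimator $\hat z$, we have $E[s_i\delta_i(\hat z)]\ge-r/4$. Hence
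$$E\,\mathcal E_{P_s}(\hat z)\ge\tau r/4\ge c\sqrt{L/n}.$$

b), c) Take the curves of Lemma 5.4, with $N\ge n^2$. Let $P_s$ be the law of $x_I^{s_I}$, where $I$ is uniform on $\{1,\dots,N\}$. Then $V_{P_s}^*\le(1-\eta)^q\le1-\eta$. For every $z$ and $i$, part (a) of the lemma and convexity give
$$\tfrac12\big(d_2^q(x_i^+,z)+d_2^q(x_i^-,z)\big)\ge1. \tag{5.9}$$

Choose $s$ uniformly at random. Given the sampled indices and their signs, the other signs, at least $N-n$ in number, are still uniform. By (5.9), any estimator satisfies $EV_{P_s}(\hat z)\ge1-n/N$. Thus
$$E\,\mathcal E_{P_s}(\hat z)\ge\eta-1/n. \tag{5.10}$$

For the estimation of $V_P^*$, let $\bar P$ be the average of the laws $P_s$. By (5.9), $V_{\bar P}^*\ge1$. A sample from $\bar P$ and a sample from $P_s$, with $s$ uniform, can be coupled so that they coincide unless an index is repeated. A repetition has probability at most $n^2/(2N)\le1/2$. When the samples coincide, the two absolute errors add up to at least $\eta$. So the mean absolute error is at least $\eta/4$ under one of the laws $\bar P,P_s$.

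Multiplying all the curves by $\lambda>0$ multiplies both lower bounds by $\lambda^q$.

For (b), take $\lambda=1/2$, $b=\lceil L^{1/3}\rceil$ and $k=\lceil6\log n/\log L\rceil$. Then $N\ge n^2$ and $k\le7\log n/\log L$. Since $L\ge\log^2n$, the scaled curves have length at most $4kb\le56L^{5/6}/\log L\le L$ for $n\ge n_0$.

For (c), take $b=2$, $k=\lceil2\log_2n\rceil$ and $\lambda=\min\big(1/2,\ L/(16k)\big)$.

In both cases the scaled curves belong to $\mathcal U\cap\mathcal K_L$, and $1/n\le\eta/2$ for $n\ge n_0$. Substituting $\eta=c_0k^{-1/\kappa}$ in (5.10) and in the bound $\eta/4$ completes the proof. □

PROOF OF THEOREM 4.3.1. Identify a plane of $\mathbb R^p$ with $\mathbb C$. We work in $B(0,2)$ and rescale at the end. Let $l=\lceil3\log_2n\rceil$. For $w\in\{2\pi,4\pi\}^l$, the path $c_w=\exp(\mathrm i\,y_w)$ goes from $1$ to $1$ on the unit circle and has length at most $8\pi l$.

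If $w\ne w'$, then $d_2(c_w,c_{w'})=2$. Indeed, in a matching with no antipodal pair the two angles, which both start at $0$, would always differ by less than $\pi$. This contradicts Lemma 5.3.

For a cube root of unity $\zeta$, let $x_{w,\zeta}$ go straight from $\frac43\zeta$ to $0$ and then to $2$, follow $2c_w$, and return straight to $0$. Let $P$ be the uniform law on these curves. Their length is at most $C\log n$.

For a point $g$ and a set $S$ of words, let $z_{g,S}$ go straight from $g$ to $0$ and then to $1$, and follow in turn all the $c_w$ with $w\in S$. If $w\in S$ and $|g|\le1/3$, then
$$d_2(x_{w,\zeta},z_{g,S})=|\tfrac43\zeta-g|. \tag{5.11}$$
In fact, the right side is the distance between the starting points, and it is at least $1$. After the first segments have been matched, the distance can be kept at most $1$: the curve $x_{w,\zeta}$ waits at the origin, and leaves it only to follow $2c_w$ together with $c_w$. Taking $g=0$ and all the words shows that $V_P^*\le4/3$.

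Now let $S$ be the set of observed words, and let $g$ minimize the mean distance to the observed starting points. The centre of an equilateral triangle is the unique minimizer of the mean distance to its vertices. So $|g|\le1/3$ with probability tending to $1$. On this event, (5.11) shows that $z_{g,S}$ minimizes $V_{P_n}$ over $\mathcal X$. Its length is at most $\alpha_0=2+8\pi ln$. Hence every curve described in (i) or (ii) has length at most $\alpha_0$.

Let $z$ be any curve of length at most $\alpha_0$, and divide it into $\lceil2\alpha_0\rceil$ pieces of length at most $1/2$. If $d_2(x_{w,\zeta},z)<3/2$ for some $\zeta$, then $z$ has a subpath at distance less than $3/2$ from $2c_w$. Two subpaths that start in the same piece and end in the same piece are at distance at most $1/2$. They cannot serve different words, because $3/2+1/2+3/2<4$. So at most $\lceil2\alpha_0\rceil^2$ words are served, and
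$$V_P(z)\ge\tfrac32\big(1-2^{-l}\lceil2\alpha_0\rceil^2\big)=\tfrac32-o(1).$$
After all the curves are multiplied by $1/2$, the law is carried by $\mathcal U$, and $\mathcal E_P(z)\ge1/12-o(1)\ge1/13$ for $n\ge n_0$. □
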